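\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1.}\ }
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\TV}{TV}

\title[The order book and the rough limit]{The Order Book Shapes the Rough Limit of Algorithmic Market Making}
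\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A recent model of Ramachandran obtains rough volatility from market makers who adjust their quotes by gradient steps. Its limit theorem replaces the contribution of each desk to the order flow by a constant, assumes that no order reaches the mid price, requires a tail exponent $\alpha>1/2$, and gives convergence along subsequences. For small steps, we find the limit of the protocol itself, with contributions that depend on the book, for every $\alpha\in(0,1)$. The answer depends on the limit $\varrho$ of the mean activity multiplied by the time scale. For $\varrho=0$ the whole family converges to the integrated rough or hyper-rough square-root process. For $0<\varrho<\infty$ the slow desks fall behind the price, and the limit is a different process. It is the unique solution of a nonlinear fractional equation driven by two Brownian motions, and for $\alpha>1/2$ its derivative has H\"older exponent exactly $\alpha-1/2$. For $\varrho=\infty$ the rescaled order flow vanishes for as long as no order has reached the mid price. For finite $\varrho$ we also find that the mid price is monotone, and that the rough process describes its speed.
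\end{abstract}
\maketitle

\section{Introduction}

Order flow that is almost unstable and has a power-law memory is a standard explanation of rough volatility \cite{EFR18,GJR18,JR16}. Ramachandran \cite{Ram26} proposed a market in which such order flow comes from market makers alone. Desks pull their orders toward target distances, each move changes the volume near the mid price, and this change prompts further moves. The main limit theorem of \cite[Section~5.3]{Ram26} states that the accumulated size of the moves converges, along subsequences, to an integrated rough square-root process. It applies when the tail exponent $\alpha$ of the horizons of the desks exceeds $1/2$.

That theorem concerns a modified market, in which the contribution of every desk is \emph{frozen} at a constant. The book then drops out of the dynamics, and the order flow becomes a linear self-exciting sequence. The replacement is supported in \cite{Ram26} by a comparison of time scales and by simulation. It is delicate, because on the time scale $\cT$ the market is within $\cT^{-\alpha}$ of instability, so that a relative change of this order in the contributions can alter the limit. The theorem also assumes that no order reaches the mid price. Finally, it leaves open the range $\alpha\le1/2$, which contains all the exponents fitted to data in \cite{Ram26}.

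In this work we freeze nothing and allow every $\alpha\in(0,1)$. We keep the scaling of \cite{Ram26} and add one condition, which asks that the steps be small. Let $\varrho$ be the limit of $q\cT$, where $q$ is the mean activity. Theorem~\ref{thm:main} treats every value of $\varrho$. If $\varrho=0$, the whole family converges to the square-root limit, and we prove that the orders stay away from the mid price. If $0<\varrho<\infty$, the order flow converges to the solution of the nonlinear equation \eqref{eq:limit}, up to an explicit level below which no order reaches the mid price. This limit has a different law. If $\varrho=\infty$, no macroscopic order flow accumulates before an order reaches the mid price. Among markets with small steps whose orders avoid the mid price, freezing therefore gives the correct limit exactly when $q\cT\to0$.

The proof rests on a conservation law. All desks move their quotes in the same direction, so the size of their moves is tied to the displacement of the price at which the book is balanced. In logarithmic coordinates this removes the linear part of the dependence on the book, except for one Gaussian term. The remaining part is quadratic and comes from the desks with long horizons. We prove uniqueness for the resulting equation by exchanging time and level, after which the difference of two solutions satisfies a linear equation with a monotone kernel.

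\subsection{Related literature}
Three lines of research are close to ours.

\runin{Nearly unstable order flow}
Jaisson and Rosenbaum \cite{JR16} derived the rough square-root limit for linear Hawkes processes with $\alpha>1/2$. Jusselin and Rosenbaum \cite{JuR20} obtained convergence of the whole family for all $\alpha\in(0,1)$, together with the H\"older regularity of the limit. Uniqueness in law for the limit equation is proved in \cite{AJ21,ALP19}. Later work covers the intensity itself \cite{HXZ23}, mean-field systems \cite{SX25} and marked sequences in discrete time \cite{WWZ26}. Our limit for $\varrho=0$ is this known process. What is new in that case is its derivation from a protocol that is not linear. Quadratic feedback from returns, which is a different nonlinearity, is studied in \cite{DJR21}.

\runin{Order books}
In the scaling limits of \cite{CLY24,HX19}, Hawkes processes are specified as an input and then drive the book. In \cite{Ram26} the book itself sets the strength of the self-excitation. We take the protocol, the scaling and the normalization from \cite{Ram26}, which is the closest earlier work.

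\runin{Equations with a time change}
Writing the noise as a Brownian motion evaluated at the solution is standard \cite{AAS26,JuR20}. McCrickerd \cite{McC21} solved the Heston equation in this form path by path, using the inverse of the solution. We borrow that point of view and combine it with monotonicity arguments of the kind used for Volterra equations \cite{GLS90}. Our uniqueness statement fixes the noise as a function of the level. It is thus compatible with the failure of pathwise uniqueness for the It\^o form of the rough square-root equation \cite{Hub26}.

\subsection{Outline}
Section~\ref{sec:setting} gives the protocol and the assumptions. Section~\ref{sec:continuum} studies the limit equation. Section~\ref{sec:flow} derives the conservation law and a stability bound for the book. Section~\ref{sec:rough} states and proves the main theorem and applies it to the mid price.

\section{Setting: market makers on a moving book}\label{sec:setting}

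We first recall the market of \cite{Ram26} (Section~\ref{sec:protocol}). We then specify the targets (Section~\ref{sec:targets}) and the approach to instability (Section~\ref{sec:regime}).

\subsection{The market protocol}\label{sec:protocol}
There are $K$ clusters of desks. Cluster $k$ has the horizon $\tau_k=\tau_1\Omega^{k-1}$, where $\Omega>1$, and the volume $w_k=\tau_k^{-\alpha}/\sum_l\tau_l^{-\alpha}$. It contains $N$ desks on each side. Desk $i$ has a cluster $k=k(i)$ and a side $\sigma_i$, equal to $+1$ for asks and $-1$ for bids. It holds $L$ orders of volume $m_i=w_k/(NL)$ at distances $x_{i,j}\ge0$ from the mid price, with targets $x^*_{i,j}\ge0$. The volume near the mid price on side $\sigma$ is
\[
 Z^\sigma=\sum_{i:\,\sigma_i=\sigma}m_i\sum_{j=1}^Le^{-x_{i,j}/\ell}.
\]
A step lasts the time $\gamma$, and $c=\gamma\bar c$. The constants $\ell,\bar c,h,p_0,\beta$ are positive, and $\Pi\ge0$. Initially $x_{i,j}=x^*_{i,j}$ and $P_k=U_k=I_{-1}=0$. Step $n\ge0$ has four parts.
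\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item The mid price moves by $M_{n+1}-M_n=h\theta_n$, where $\theta_n=-c(Z^+-Z^-)$. Each distance becomes $\max\{x_{i,j}-\sigma_i\theta_n,0\}$.
\item The averages are updated by $P_k\leftarrow P_k+\gamma(\theta_n-P_k)/\tau_k$ and $U_k\leftarrow U_k+\gamma(I_{n-1}-U_k)/\tau_k$.
\item Given the past $\mathcal F_n$, the desks act independently with probabilities $p_k=\min\{p_0+\beta U_k,1\}$. We write $\xi_i(n)$ for the indicator that desk $i$ acts. If it does, its distances become $\max\{x_{i,j}-\gamma(x_{i,j}-x^*_{i,j})+\sigma_i\Pi P_k,0\}$.
\item The size of the updates is $I_n=c\sum_i\xi_i(n)m_i|\Delta Z_i|$, where $\Delta Z_i$ is the change of $\sum_je^{-x_{i,j}/\ell}$ that an action of desk $i$ causes in (3).
\end{enumerate}
An order at distance zero is at the \emph{touch}. The \emph{free protocol} is obtained by deleting the two maxima with zero. It agrees with the protocol until an order first reaches the touch.

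\subsection{The balanced book}\label{sec:targets}
The theorem of \cite{Ram26} gives all desks of a cluster the same frozen contribution, with a profile $\kappa$ across the horizons. The counterpart for the actual book is a condition on the targets.

\begin{assumption}[Targets]\label{ass:targets}
There are a constant $\chi>0$ and a continuous function $\kappa\colon[\tau_1,\infty)\to(0,\infty)$, with a limit $\kappa_\infty\in(0,\infty)$ at infinity, such that
\[
 \frac1L\sum_{j=1}^Le^{-x^*_{i,j}/\ell}=\kappa(\tau_{k(i)})\,e^{\sigma_i\chi}\qquad\text{for every desk }i.
\]
The targets of the bids are at least a constant $x_{\min}>\ell\chi$.
\end{assumption}

The case $\chi<0$ is the mirror image, and for $\chi=0$ nothing in the market ever moves. A fall of the mid price by $h\ell\chi$ makes both $Z^\pm$ equal to $Z_*=\sum_kw_k\kappa(\tau_k)$. In this balanced book with $P_k=0$, the contributions $c\,m_i|\Delta Z_i|$ of cluster $k$ sum to $2cw_k\kappa(\tau_k)\sinh(\gamma\chi)$. Accordingly, in the notation of \cite{Ram26}, we set
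\[
 \bar\kappa=2cZ_*\sinh(\gamma\chi),\qquad\|\phi\|=\beta\bar\kappa,\qquad\varpi_k=\frac{w_k\kappa(\tau_k)}{Z_*}.
\]
These numbers serve only as parameters. We further write
\[
 \eps=1-\|\phi\|,\qquad q=\frac{p_0}{\eps},\qquad\omega_i=\frac{\varpi_{k(i)}}{2N},\qquad\nu=\sum_i\omega_i^2 .
\]
Here $q$ is the mean activity of the frozen market, and $\nu$ is the ratio $\bar\nu/\bar\kappa$ of \cite{Ram26}.

\subsection{The regime}\label{sec:regime}
We consider one market for each large $\cT$. The quantities $\alpha,\tau_1,\ell,\bar c,\Pi,\chi,\kappa$ and $x_{\min}$ do not depend on $\cT$.

\begin{assumption}[Regime]\label{ass:regime}
We have $\alpha\in(0,1)$ and $\cT^\alpha\eps=\|\phi\|\,\cC_0$, where
\[
 \cC_0=\kappa_\infty\Gamma(\alpha)\Gamma(1-\alpha)\Big/\int_{\tau_1}^\infty\kappa(\tau)\tau^{-1-\alpha}\,d\tau .
\]
Moreover, as $\cT\to\infty$,
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
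\item $\Omega\to1$ and $\tau_K/\cT\to\infty$;
\item $q\to0$ and $\cT\eps p_0/(\|\phi\|\gamma\nu)\to\cC_2\in(0,\infty)$;
\item $\gamma\,(\cT^\alpha+\ln(NK))\to0$.
\end{enumerate}
\end{assumption}

Only (R3) is added to the scaling of \cite{Ram26}. It keeps desks of the same cluster close to each other. Throughout we write
\begin{equation}\label{eq:eta}
 \eta=q\cT,\qquad\text{so that}\qquad p_0\cT=\eta\eps,\qquad\gamma\nu\sim\eta\eps^2/\cC_2 .
\end{equation}
For example, take $N=1$, $\Omega=1+1/\ln\cT$ and $\tau_K$ of order $\cT^2$. Then (R2) makes $\gamma$ of order $\eta\cT^{-2\alpha}\ln\cT$, and (R3) holds whenever $\eta=o(\cT^\alpha/\ln\cT)$. Every limit of $\eta$ in $[0,\infty]$ is thus possible.

We write $a\lesssim b$ if $a\le Cb$ for large $\cT$, with a constant $C$ that does not depend on $\cT$, the step or the desk, and $a\asymp b$ if also $b\lesssim a$. The long horizons are described by the measure
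\[
 \mu(ds)=\frac{s^{-1-\alpha}\,ds}{\Gamma(\alpha)\Gamma(1-\alpha)}\quad\text{on }(0,\infty),\qquad\int e^{-t/s}\mu(ds)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)} .
\]

\begin{lemma}[Weights]\label{lem:weights}
Under Assumptions~\ref{ass:targets} and~\ref{ass:regime},
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\sum_{\tau_k\ge\tau}\varpi_k\asymp\tau^{-\alpha}$ for $\tau_1\le\tau\le\tau_K/2$, and $\sum_k\varpi_k(\tau_k\wedge\tau)^b\lesssim\tau^{b-\alpha}$ for fixed $b>\alpha$ and all $\tau>0$;
\item $\eps^{-1}\sum_{\tau_k\ge s\cT}\varpi_k\to\mu([s,\infty))$ for every $s>0$;
\item $\max_i\omega_i\lesssim\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
A Riemann sum in $\ln\tau$ gives
\[
 \varpi_k=\frac{\kappa(\tau_k)\tau_k^{-\alpha}\ln\Omega}{\int_{\tau_1}^\infty\kappa(\tau)\tau^{-1-\alpha}d\tau+o(1)} .
\]
Summing geometric series yields (i), and also (ii) because $\kappa(\tau)\to\kappa_\infty$. For (iii), both $\max_k\varpi_k$ and $\sum_k\varpi_k^2$ are of order $\ln\Omega$.
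\end{proof}

\section{The order flow in the continuum}\label{sec:continuum}

We now introduce the limit equation (Section~\ref{sec:equation}), determine the regularity of its solutions (Section~\ref{sec:regularity}) and prove uniqueness (Section~\ref{sec:unique}). Existence will follow from the convergence of the protocol. In this section constants may depend on the paths under consideration.

\subsection{The limit equation}\label{sec:equation}
Fix $\varrho\in[0,\infty)$. With independent Brownian motions $B_1$ and $B_2$, let
\begin{equation}\label{eq:W}
 W(x)=\frac1{\sqrt{\cC_2}}\Bigl(B_1(x)+\varrho\chi\int_0^xe^{-\varrho(x-z)}B_2(z)\,dz\Bigr).
\end{equation}
The first motion will be the total noise of the desks, and the second the difference between the noises of the two sides. Define
\[
 \psi(u)=1-e^{-u},\qquad\Phi(u)=\frac{\sinh(\chi(e^u-1))}{\chi},\qquad G(u)=\psi(u)-\Phi(u)+\cosh(\chi(e^u-1))-1 .
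\]
Near zero, $\Phi(u)=u+u^2/2+O(u^3)$ and $G(u)=O(u^2)$.

Let $X$ be continuous and nondecreasing with $X_0=0$. For each horizon $s>0$ we define $D_s$ and $u_s$ by
\begin{equation}\label{eq:us}
 D_s(t)=\int_0^te^{-(t-r)/s}\,dX_r,\qquad u_s(t)+\varrho\int_0^t\psi(u_s)\,dX=\varrho D_s(t).
\end{equation}
Since $dD_s=dX-D_s\,dt/s$, the second equation reads
\begin{equation}\label{eq:du}
 du_s=\varrho e^{-u_s}dX-\varrho D_s\,dt/s .
\end{equation}
This is linear in $e^{u_s}$ and thus has a unique solution. As $\int_0^tD_s(r)\,dr/s\le X_t$, we have $|u_s|\le\varrho X$, and on a bounded interval the total variation of $u_s$ is bounded uniformly in $s$. If $X$ is H\"older of order $b\le1$, then \eqref{eq:us} and Gronwall's inequality give
\begin{equation}\label{eq:small}
 D_s(t)+|u_s(t)|\lesssim(s\wedge1)^b .
\end{equation}
For $b\ge\alpha$ and $\varrho>0$ we may therefore define the \emph{feedback of the book}
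\[
 \cR_t=\frac1\varrho\int\bigl(u_s(t)-\Phi(u_s(t))\bigr)\mu(ds)+\int_0^t\!\!\int G(u_s(r))\,\mu(ds)\,dX_r .
\]
For $\varrho=0$ we set $\cR=0$. Lastly, let $J^\alpha f(t)=\Gamma(\alpha)^{-1}\int_0^t(t-r)^{\alpha-1}f(r)\,dr$.

\begin{definition}[Solutions]
A \emph{solution} on $[0,t^*]$ is a nondecreasing $\alpha$-H\"older path $X$ such that
\begin{equation}\label{eq:limit}
 X=J^\alpha\Lambda,\qquad\text{where}\qquad\Lambda_t=t-X_t+W(X_t)+\cR_t .
\end{equation}
\end{definition}

For $\varrho=0$, equation \eqref{eq:limit} is equivalent to $X_t=\int_0^t\mathcal G(t-r)\bigl(r+B_1(X_r)/\sqrt{\cC_2}\bigr)dr$, where $\mathcal G$ has the Laplace transform $1/(1+z^\alpha)$. This is the integrated form of the limit in \cite{Ram26}.

\subsection{Regularity}\label{sec:regularity}
We use the theorem of Hardy and Littlewood \cite[Theorem~3.1]{SKM93}. Let $a\in(0,1)$, $b\in[0,1]$ and $a+b\ne1$. If $f$ is H\"older of order $b$ with $f(0)=0$, then $J^af$ is H\"older of order $a+b$. An order above one refers to the derivative, and for $b=0$ it suffices that $f$ is bounded.

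\begin{proposition}[Regularity]\label{prop:reg}
For almost every $W$, every solution has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $X$ is H\"older of every order below $\min\{2\alpha,1\}$. If $\alpha>1/2$, it has a derivative that is H\"older of every order below $\alpha-1/2$.
\item $\Lambda_t=\int D_s(t)\mu(ds)$ for every $t$, and $X$ is strictly increasing.
\item If $\alpha\ge1/2$, there is no interval on which $X$ has a derivative that is H\"older of an order above $\alpha-1/2$. If $\alpha<1/2$, there is no interval on which $X$ is Lipschitz.
\end{enumerate}
\end{proposition}

The feedback of the book thus leaves the exponent $\alpha-1/2$ unchanged.

\begin{proof}
Suppose that $X$ is H\"older of order $b\in[\alpha,1]$. By \eqref{eq:us} and \eqref{eq:small}, the increments of $D_s$ and $u_s$ over a time $r$ are $\lesssim(s\wedge r)^b$. Those of $\cR$ are therefore
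\[
 \lesssim r^b+\int(s\wedge1)^b(s\wedge r)^b\mu(ds)\lesssim r^b(1+|\ln r|).
\]
Hence $\Lambda$ is H\"older of every order below $b/2$, and $X$ of every order below $\alpha+b/2$. Iterating from $b=\alpha$, we approach $2\alpha$ if $\alpha\le1/2$. If $\alpha>1/2$ we reach $b=1$, and one more iteration completes (i).

By (i), the bound \eqref{eq:small} holds for some $b>\alpha$. The function
\[
 \tilde\Lambda_t=\int D_s(t)\mu(ds)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-r)^{-\alpha}dX_r
\]
is then continuous, and $J^\alpha\tilde\Lambda=X$. As $J^\alpha$ is injective, $\tilde\Lambda=\Lambda$. For $\varrho>0$ we can now write \eqref{eq:limit} as
\begin{equation}\label{eq:implicit}
 t-X_t+W(X_t)=\frac1\varrho\int\bigl(\Phi(u_s(t))+v_s(t)\bigr)\mu(ds)-\int_0^t\!\!\int G(u_s)\,\mu(ds)\,dX,
\end{equation}
where $v_s(t)=\varrho\int_0^t\psi(u_s)\,dX$. For $\varrho=0$ the right side is $\int D_s(t)\mu(ds)$. On an interval where $X$ is constant, the left side would increase strictly. The right side could not, by \eqref{eq:du} and $\Phi'>0$. This proves (ii).

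For (iii), the total variation of $u_s-\Phi(u_s)$ is $\lesssim(s\wedge1)^b$ with $b>\alpha$, so $\cR$ has bounded variation. If (iii) failed on an interval, the theorem of Hardy and Littlewood for $J^{1-\alpha}X'$ would make $\tilde\Lambda$ H\"older of an order above $1/2$ on a subinterval. Here we use that the part of $\tilde\Lambda$ coming from earlier times is smooth. Then $W\circ X$ would have finite $p$-variation there for some $p<2$. By (ii), so would $B_1$ on some nondegenerate interval, which almost surely does not happen.
\end{proof}

\subsection{Uniqueness}\label{sec:unique}
The term $W(X)$ is not Lipschitz in $X$, but it cancels if we compare the times at which two solutions reach the same level. We control the remaining equation with the following lemma. We write $\TV_x(F)$ for the total variation of $F$ on $[0,x]$.

\begin{lemma}[Monotone kernels]\label{lem:kernel}
Let $a>0$ be continuous and nonincreasing on $[0,\bar x]$. Let $k(x,z)\ge0$ be continuous on $0\le z\le x\le\bar x$ and nonincreasing in $x$. Set
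\[
 \mathcal Lf(x)=a(x)f(x)+\int_0^xk(x,z)\bigl(f(x)-f(z)\bigr)dz .
\]
For every continuous $F$, the equation $\mathcal Lf=F$ has a unique continuous solution, and $\|f\|_\infty\le\|F\|_\infty/a(\bar x)$. If $F(0)=0$, then
\[
 a(x)|f(x)|+\int_0^xk(x,z)\,|f(x)-f(z)|\,dz\le\TV_x(F).
\]
\end{lemma}

\begin{proof}
Dividing by $a(x)+\int_0^xk(x,z)\,dz$ gives a Volterra equation of the second kind with a continuous kernel, which is uniquely solvable. Evaluating $\mathcal Lf$ at the extrema of $f$ gives the first bound and shows that $F\ge0$ implies $f\ge0$.

Now let $F\ge0$ be nondecreasing. If $f$ were not nondecreasing, we could choose $x<x'$ maximizing $f(x)-f(x')>0$. Then $f\le f(x)$ on $[0,x]$ and $f\ge f(x')$ on $[x,x']$. Hence
\[
 F(x')<a(x)f(x)+\int_0^xk(x',z)\bigl(f(x)-f(z)\bigr)dz\le F(x),
\]
a contradiction. So $f$ is nonnegative and nondecreasing, and the left side of the last claim equals $F(x)$. The Jordan decomposition of $F$ gives the general case.
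\end{proof}

\begin{proposition}[Uniqueness]\label{prop:unique}
Let $\alpha\in(0,1)$ and $\varrho\in[0,\infty)$. For almost every $W$, any two solutions of \eqref{eq:limit} agree on their common interval.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:reg}(ii), the solutions have continuous increasing inverses $t_1$ and $t_2$. It suffices to show that $f=t_1-t_2$ vanishes on their common domain $[0,\bar x]$. We regard $D^j_s,u^j_s,v^j_s$ as functions of the level $x$ and mark differences by a hat, as in $\hat D_s=D^1_s-D^2_s$. With $t^\lambda=\lambda t_1+(1-\lambda)t_2$,
\[
 \hat D_s(x)=-\int_0^xk_s(x,z)\bigl(f(x)-f(z)\bigr)dz,\qquad k_s(x,z)=\frac1s\int_0^1e^{-(t^\lambda(x)-t^\lambda(z))/s}\,d\lambda .
\]
The kernel $k_s$ is nonincreasing in $x$. Let $c_s=\int_0^1\Phi'(\lambda u^1_s+(1-\lambda)u^2_s)\,d\lambda$, so that $c_s\asymp1$. Subtracting the two equations \eqref{eq:implicit} and using $\hat u_s=\varrho\hat D_s-\hat v_s$, we find
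\[
 f-\int c_s\hat D_s\,\mu(ds)=F:=\frac1\varrho\int(1-c_s)\hat v_s\,\mu(ds)-\int_0^{\cdot}\!\!\int\bigl(G(u^1_s)-G(u^2_s)\bigr)\mu(ds)\,dz .
\]
For $\varrho=0$ this holds with $c_s=1$ and $F=0$.

We next restore the monotonicity that the factor $c_s$ may destroy. By \eqref{eq:small} there is $s_0>0$ such that, for $s<s_0$, both $u^j_s$ stay in an interval on which $\Phi$ is convex. For these $s$, the inequality $du^j_s\le C\,dx$ from \eqref{eq:du} gives $dc_s\le C\,dx$. For $s\ge s_0$, \eqref{eq:du} gives $|dc_s|\le C(dx+dt_1+dt_2)$. So for large $C'$ the function $a(x)=e^{-C'(x+t_1(x)+t_2(x))}$ makes $ac_s$ nonincreasing for every $s$.

For $r>0$, let $\mathcal L_r$ be the operator of Lemma~\ref{lem:kernel} with this $a$ and the kernel $a\int_r^\infty c_sk_s\,\mu(ds)$, and let $\mathcal L_rf_r=aF$. Then $\mathcal L_r(f-f_r)=a\int_0^rc_s\hat D_s\,\mu(ds)$. As $r\to0$ this tends to zero uniformly, by \eqref{eq:small} with $b>\alpha$. Hence $f_r\to f$ uniformly. Lemma~\ref{lem:kernel} and Fatou's lemma give
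\begin{equation}\label{eq:TV}
 |f(x)|+\mathcal D(x)\lesssim\TV_x(aF)\lesssim\TV_x(F),\qquad\mathcal D(x):=\int|\hat D_s(x)|\,\mu(ds).
\end{equation}

The functions $c_s$ have uniformly bounded variation, and $\hat v_s(0)=0$. Therefore $\TV_x((1-c_s)\hat v_s)\lesssim\TV_x(\hat v_s)\lesssim\int_0^x|\hat u_s|\,dz$. Gronwall's inequality in \eqref{eq:us} bounds the last integral by $C\int_0^x|\hat D_s|\,dz$. As $G$ is locally Lipschitz, we conclude that $\TV_x(F)\lesssim\int_0^x\mathcal D(z)\,dz$. Since $\mathcal D$ is bounded, \eqref{eq:TV} and Gronwall's inequality give $\mathcal D=0$ and then $f=0$.
\end{proof}

\section{From the order book to the order flow}\label{sec:flow}

In this section we study the free protocol under Assumptions~\ref{ass:targets} and~\ref{ass:regime}. We choose coordinates (Section~\ref{sec:coordinates}), derive the conservation law (Section~\ref{sec:conservation}) and show that the book stays close to balance (Section~\ref{sec:stability}). All constants in $\lesssim$ are deterministic.

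\subsection{Coordinates}\label{sec:coordinates}
The state at step $n$ is taken just before the desks act. We write $\Delta f(n)=f(n+1)-f(n)$, and $\sum f\,\Delta Q$ stands for $\sum_{m<n}f(m)\Delta Q(m)$. Averages over the desks are denoted by $\av f=\sum_i\omega_if_i$, where a quantity of a cluster is read at $k=k(i)$. Thus $\av1=1$, and $\av{\sigma f}=0$ if $f$ depends only on the cluster.

\runin{The book}
We measure prices in units of $h\ell\chi$. The mid price has fallen by $S(n)=-(\theta_0+\dots+\theta_n)/(\ell\chi)$, and we set $\pi_k=-P_k/(\gamma\ell\chi)$. All orders of a desk move together, so that $x_{i,j}=x^*_{i,j}+\sigma_i\ell\chi(S-r_i)$, where $r_i$ is the amount by which desk $i$ has lowered its quotes. The protocol gives
\begin{equation}\label{eq:r}
 \Delta r_i=\gamma\xi_i\,(S-r_i+\Pi\pi_k),\qquad\pi_k(n)=\frac1{\tau_k}\sum_{m=0}^n\Bigl(1-\frac\gamma{\tau_k}\Bigr)^{n-m}\bigl(S(m)-S(m-1)\bigr),
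\end{equation}
with $r_i(0)=S(-1)=0$. Desk $i$ holds the volume $2Z_*\omega_ie^{-\sigma_i\chi(S-r_i-1)}$ near the mid price. The two sides would therefore be equal at $S=1+Q$, where
\[
 Q=\frac1{2\chi}\ln\frac{\sum_{\sigma_i=+1}\omega_ie^{\chi r_i}}{\sum_{\sigma_i=-1}\omega_ie^{-\chi r_i}} .
\]
Let $R=1+Q-S$ be the distance of the mid price from this balance, and let $g_i=1+Q-r_i$ be the gap between the orders of desk $i$ and their targets at the balance. We set $u_i=\ln g_i$, so that $u_i(0)=0$, and
\[
 \Phi_\sigma(u)=\frac\sigma\chi\bigl(1-e^{-\sigma\chi(e^u-1)}\bigr).
\]
Each $\Phi_\sigma$ has a positive derivative and equals $u+O(u^2)$ near zero, and $(\Phi_++\Phi_-)/2=\Phi$. By the definition of $Q$,
\begin{equation}\label{eq:balance}
 \av{\Phi_\sigma(u)}=0,\qquad E:=\av{e^{-\sigma\chi(g-1)}}=1-\chi\av{\sigma\Phi_\sigma(u)} .
\end{equation}
After the actions of step $n$ we have $Z^\sigma=Z_*E(n+1)e^{\sigma\chi(R+\Delta Q)}$. Hence
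\begin{equation}\label{eq:S}
 \Delta S=\gamma\,\frac{2\bar cZ_*}{\ell\chi}\,E(n+1)\sinh\bigl(\chi(R+\Delta Q)\bigr),\qquad R(n+1)=R+\Delta Q-\Delta S .
\end{equation}
In the same way $S(0)\asymp\gamma$ and $R(0)=1-S(0)$.

\runin{The activity}
Let
\[
 Y(n)=\gamma\beta\sum_{m<n}I_m,\qquad D_k(n)=\tau_k\beta U_k(n)=\sum_{m<n}\Bigl(1-\frac\gamma{\tau_k}\Bigr)^{n-1-m}\Delta Y(m).
\]
We count the actions by $V_i(n)=\gamma\sum_{m<n}\xi_i(m)$ and write $V=\av{V_i}$. The compensator of $V_i$ is $A_k(n)=\gamma\sum_{m<n}p_k(m)$. The martingales $\cM_i=V_i-A_k$ are orthogonal, have jumps of size at most $\gamma$, and have predictable variation at most $\gamma A_k$. As long as the probabilities have not been capped at one, $p_k=p_0+D_k/\tau_k$. Since $\Delta D_k=\Delta Y-\gamma D_k/\tau_k$, we then have
\begin{equation}\label{eq:V}
 V_i=A_k+\cM_i,\qquad A_k=\gamma p_0n+Y-D_k .
\end{equation}

\subsection{Conservation}\label{sec:conservation}
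Fix a constant $Q_0>0$ and let $c_0=e^{-Q_0}/(2+2Q_0)$. Choose a level $\bar Q\le Q_0$ and a time $T$, both depending on $\cT$, such that
\begin{equation}\label{eq:window}
 \ln\cT\le T\lesssim\cT,\qquad p_0T\to0,\qquad p_0T\lesssim\bar Q .
\end{equation}
Let $n^*$ be the first step at which $Q\ge\bar Q$, or $\gamma n\ge T$, or one of the conditions
\begin{equation}\label{eq:regular}
 S-r_i\ge c_0S,\qquad p_0+\beta U_k<1,\qquad|\cM_i|\le1
\end{equation}
fails for some desk. We will show that the last possibility is unlikely. Define
\[
 \Xi=Q-Y-\gamma p_0n,\qquad\vartheta=\gamma+R+\max_k\pi_k,\qquad\Theta=\sum\vartheta\,\Delta V .
\]

\begin{lemma}[Conservation]\label{lem:conservation}
For $n<n^*$, the increments $\Delta S$, $\Delta r_i$ and $\Delta Q$ are nonnegative, $\Delta r_i\lesssim\Delta V_i$, and $\Delta Y\asymp\Delta Q\lesssim\Delta V$. Moreover,
\begin{equation}\label{eq:Xi}
 \Delta\Xi=\bigl(\eps+(1-\eps)\chi\av{\sigma\Phi_\sigma(u)}\bigr)\Delta Q-\gamma p_0+O(\Delta\Theta).
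\end{equation}
For $n\le n^*$, we have $R,\pi_k\ge0$ and $A_k\lesssim\bar Q$, the quantities $u_i,\vartheta,Q,Y,V_i$ are bounded, and
\begin{equation}\label{eq:u}
 u_i+\sum\psi(u_i)\Delta Q=D_k+\Xi-\cM_i+e_i,
\end{equation}
where $e_i(0)=0$ and $|\Delta e_i|\lesssim\gamma\Delta Q+\vartheta\Delta V_i$ before $n^*$. In particular $\av{|\Delta e|}\lesssim\Delta\Theta$.
\end{lemma}

By \eqref{eq:Xi}, the accumulated size of the updates nearly equals the displacement of the balance. Equation \eqref{eq:u} is the discrete form of \eqref{eq:us}.

\begin{proof}
We argue by induction. Let $n<n^*$, and suppose that $R(n)\ge0$ and that $S$ has not decreased so far. Then $S\le1+Q\le1+Q_0$ and $0\le\pi_k\le S/\tau_1$. By \eqref{eq:r} and \eqref{eq:regular}, $0\le\Delta r_i\lesssim\Delta V_i$ and
\[
 c_0\le c_0(S+R)\le S-r_i+R=g_i\le1+Q_0 .
\]
Expanding the two logarithms in the definition of $Q$, and the exponentials in $I_n$, gives
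\[
 E\,\Delta Q=\av{e^{-\sigma\chi(g-1)}\Delta r}\,e^{O(\gamma)},\qquad
 \Delta Y=\frac{(1-\eps)\gamma}{\sinh(\gamma\chi)}\bigl\langle e^{-\sigma\chi(g-1-R)}|e^{\sigma\chi\Delta r}-1|\bigr\rangle .
\]
Hence $0\le\Delta Q\lesssim\Delta V\le\gamma$ and
\[
 \Delta Y=(1-\eps)E\,\Delta Q\,e^{O(\gamma+R)} .
\]
With \eqref{eq:balance}, this gives $\Delta Y\asymp\Delta Q$ and \eqref{eq:Xi}. Each $g_i$ changes by $O(\gamma)$, so $E(n+1)\asymp1$. By \eqref{eq:S},
\begin{equation}\label{eq:R}
 \Delta S\asymp\gamma(R+\Delta Q),\qquad0\le R(n+1)\le(1-\gamma/C)(R+\Delta Q),
\end{equation}
which closes the induction.

For $1\le n\le n^*$ we have $D_k(n)\ge\Delta Y(n-1)$. Thus \eqref{eq:V} gives $A_k(n)\le\gamma p_0n+Y(n-1)\lesssim\bar Q$, and $V_i$ is bounded by \eqref{eq:regular}. Finally, $\Delta g_i=\Delta Q-(g_i-R+\Pi\pi_k)\Delta V_i$, so that
\begin{equation}\label{eq:log}
 \Delta u_i=e^{-u_i}\Delta Q-\Delta V_i+\Delta e_i,\qquad|\Delta e_i|\lesssim\gamma\Delta Q+\vartheta\Delta V_i .
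\end{equation}
Summing and inserting \eqref{eq:V} gives \eqref{eq:u}.
\end{proof}

The lemma also tells us when the free protocol is the actual one. In a step $n<n^*$, an action leaves $S-r_i$ at least $((1-\gamma)c_0-\gamma\Pi/\tau_1)S>0$, so the asks stay beyond their targets. The bids satisfy
\begin{equation}\label{eq:touch}
 x_{i,j}\ge x_{\min}-\ell\chi(1+\bar Q).
\end{equation}

\subsection{Stability of the book}\label{sec:stability}
The error $\vartheta$ comes from the lag of the mid price and from the trends. Both are driven by the initial imbalance and by short bursts of updates. Let $n_1=\lfloor1/\gamma\rfloor$, extend $Y$ and $D_k$ by zero to negative steps, and measure the bursts by
\[
 \delta(n)=\max_{m\le n}\bigl(Y(m)-Y(m-n_1)\bigr).
\]

\begin{lemma}[Bursts]\label{lem:bursts}
For $0\le m\le n\le n^*$,
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $Y(n)-Y(m)\lesssim(1+\gamma(n-m))^\alpha\av{D(n)}$, and $D_k(n)\lesssim\tau_k^\alpha\av{D(n)}$ if $\tau_k\le\cT$;
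\item $D_k(n)/\tau_k\lesssim\delta(n)$, $\ R(n)\lesssim e^{-\gamma n/C}+\delta(n)$, and $\vartheta(n)\lesssim\gamma+(1+\gamma n)^{-1}+\delta(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\tau_k\ge\gamma(n-m)$, then $Y(n)-Y(m)\lesssim D_k(n)$. Also $D_k(n)$ is nondecreasing in $k$. Both claims in (i) thus follow from Lemma~\ref{lem:weights}(i).

For (ii), we split the sum defining $D_k$, and the sum obtained by iterating \eqref{eq:R}, into blocks of $n_1$ steps. This gives the first two bounds. By \eqref{eq:R}, $S(m)-S(m-1)\lesssim\gamma(e^{-\gamma m/C}+\delta(n))$. With $t=\gamma n$, \eqref{eq:r} then yields
\[
 \pi_k(n)\lesssim\delta(n)+\tau_k^{-1}e^{-t/(2\tau_k)}+e^{-t/(2C)}\lesssim\delta(n)+(1+t)^{-1}.\qedhere
\]
\end{proof}

We treat the first $n_0=\lceil t_0/\gamma\rceil$ steps separately, where $t_0=\ln\ln\cT$. The distance of the market from its balanced state and the size of the noise are measured by
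\begin{align*}
 \cN(n)&=\Theta(n)+\max_{m\le n}\bigl(\av D+\av{u^2}+|\av{\sigma u}|+|\Xi|\bigr)(m),\\
 \cE&=(\eps+\gamma)V(n^*)+V(n_0\wedge n^*)+\max_{n\le n^*}\bigl(|\av\cM|+|\av{\sigma\cM}|\bigr)+\bigl\langle\max_{n\le n^*}\cM^2\bigr\rangle .
\end{align*}

\begin{proposition}[Stability]\label{prop:stability}
Under \eqref{eq:window} the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\delta(n)\lesssim\cN(n)\lesssim\gamma p_0n+\cE$ for all $n\le n^*$.
\item $\mathbb EV(n^*)\lesssim\bar Q$, $\ \mathbb E\av{\max_{n\le n^*}\cM^2}\lesssim\gamma\bar Q$, $\ \mathbb EV(n_0\wedge n^*)\lesssim p_0(\ln\cT)^C$, and
\[
 \mathbb E\,\cE\lesssim(\eps+\gamma)\bar Q+(\gamma\nu\bar Q)^{1/2}+p_0(\ln\cT)^C .
\]
\item $\cN(n^*)$ and the maxima of $p_k$, $|\cM_i|$ and $|e_i|$ over all desks and all $n\le n^*$ tend to zero in probability. With probability tending to one, $Q(n^*)\ge\bar Q$ or $\gamma n^*\ge T$.
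\end{enumerate}
\end{proposition}

The bound in (i) is linear in the noise, although the gaps of the slow desks may change by an amount of order one.

\begin{proof}
For (i), Lemma~\ref{lem:bursts}(i) gives $\delta\lesssim\cN$. We show that each term of $\cN(n)$ is bounded by a constant times the nondecreasing quantity
\[
 \mathcal B(n)=\gamma p_0n+\cE+t_0^{\alpha-1}\cN(n)+\sum\cN\,\Delta V .
\]
By \eqref{eq:V} and Lemma~\ref{lem:bursts}(i), $V(m)\lesssim\gamma p_0n+\cE+(1+\gamma m)^\alpha\cN(n)$ for $m\le n$. Splitting the steps after $n_0$ into the blocks $[2^jn_0,2^{j+1}n_0)$, we obtain
\begin{equation}\label{eq:layer}
 \sum_{m<n}\frac{\Delta V(m)}{1+\gamma m}\lesssim V(n_0\wedge n)+t_0^{\alpha-1}\bigl(\gamma p_0n+\cE+\cN(n)\bigr).
\end{equation}
Lemma~\ref{lem:bursts}(ii) now gives $\Theta\lesssim\mathcal B$. Since $|\av{\sigma\Phi_\sigma(u)}|\lesssim\cN$, \eqref{eq:Xi} gives $|\Xi|\lesssim\mathcal B$. Averaging \eqref{eq:u} with the signs $\sigma_i$ gives
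\begin{equation}\label{eq:sides}
 \av{\sigma u}+\sum\av{\sigma\psi(u)}\Delta Q=-\av{\sigma\cM}+\av{\sigma e},
\end{equation}
and hence $|\av{\sigma u}|\lesssim\mathcal B$.

Next, let $v_i=u_i-D_k=\Xi-\cM_i+e_i-\sum\psi(u_i)\Delta Q$. By \eqref{eq:balance}, $|\av{\psi(u)}|=|\av{\psi(u)-\Phi_\sigma(u)}|\lesssim\av{u^2}$, so $|\av v|\lesssim\mathcal B$. By Lemma~\ref{lem:conservation}, $\Xi$, $e_i$ and $Q$ are bounded. The Cauchy--Schwarz inequality therefore gives
\[
 \av{v^2}\lesssim|\Xi|+\av{\cM^2}+\av{|e|}+\sum\av{u^2}\Delta Q\lesssim\mathcal B .
\]
Both $u_i$ and $v_i$ lie in a fixed compact interval, and $D_k\ge0$. Since $\Phi_\sigma'>0$,
\[
 0=\av{\Phi_\sigma(v+D)}\ge C^{-1}\av D+\av v-C\av{v^2}.
\]
Hence $\av D\lesssim\mathcal B$, and $\av{u^2}\lesssim\av D+\av{v^2}\lesssim\mathcal B$. We have shown that $\cN\lesssim\mathcal B$. As $t_0^{\alpha-1}\to0$, the third term of $\mathcal B$ can be absorbed. As $V$ is bounded, the discrete Gronwall inequality gives (i).

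For (ii), the bounds on $V(n^*)$ and on the martingales follow from $A_k\lesssim\bar Q$, orthogonality and Doob's inequality. Before $n^*$ we have $\mathbb E[\Delta V\mid\mathcal F_n]\le\gamma(p_0+Y/\tau_1)\le\gamma(p_0+CV)$. Hence $\mathbb EV(n_0\wedge n^*)\lesssim p_0e^{Ct_0}=p_0(\ln\cT)^C$.

For (iii), note that $p_0=q\eps\lesssim\cT^{-\alpha}$. By (i) and (ii), $\cN(n^*)\to0$ in probability, and so does $\max p_k\le p_0+C\delta(n^*)$. Freedman's inequality \cite{Fre75} gives, for $y\in(0,1)$,
\[
 \mathbb P\Bigl(\max_i\max_{n\le n^*}|\cM_i|>y\Bigr)\le4NK\exp\bigl(-y^2/(C\gamma)\bigr),
\]
which tends to zero by (R3). By \eqref{eq:V} and (ii), $\max_iV_i(n_0\wedge n^*)\to0$ in probability. After step $n_0$ we have $\vartheta\to0$ uniformly in probability, by Lemma~\ref{lem:bursts}(ii). These two facts give $\max|e_i|\to0$.

It remains to check the first condition in \eqref{eq:regular} at $n^*$. If $n^*\le n_0$, then \eqref{eq:r} gives $r_i\le(1+\Pi/\tau_1)SV_i=o(1)S$. If $n^*>n_0$, then \eqref{eq:log} and \eqref{eq:V} give
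\[
 u_i\ge-V_i+e_i\ge-Q+\Xi-\cM_i+e_i\ge-Q_0-o(1).
\]
Thus $S-r_i=g_i-R\ge e^{-Q_0}-o(1)$, whereas $c_0S\le e^{-Q_0}/2+o(1)$. All these errors tend to zero in probability, uniformly over the desks.
\end{proof}

\section{Roughness}\label{sec:rough}

\subsection{The size of the updates close to the threshold}
As in \cite{Ram26}, we normalize the size of the updates by $\bar I=q\bar\kappa$ and set
\[
 \cX^\cT_t=\frac\gamma\cT\sum_{n\le\cT t/\gamma}\frac{I_n}{\bar I}=\frac{Y(\lfloor\cT t/\gamma\rfloor+1)}{\|\phi\|\,\eta},\qquad t\ge0 .
\]
We say that the market is \emph{interior} over a range of steps if no order reaches the touch and no probability of acting reaches one in these steps. Convergence in law refers to uniform convergence on bounded intervals.

\begin{theorem}[Limit of the protocol]\label{thm:main}
Consider the protocol of Section~\ref{sec:protocol} under Assumptions~\ref{ass:targets} and~\ref{ass:regime}, with any $\alpha\in(0,1)$, and let $q\cT\to\varrho\in[0,\infty]$.

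If $\varrho<\infty$, equation \eqref{eq:limit} almost surely has a unique maximal solution $\cX^\varrho$, with the regularity of Proposition~\ref{prop:reg}. If its lifetime is finite, it tends to infinity there, and we set $\cX^\varrho=\infty$ afterwards. For every $\bar t>0$ the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\varrho=0$. Then $\cX^0$ is finite at all times, and $\cX^\cT\to\cX^0$ in law. With probability tending to one, the market is interior up to the time $\cT\bar t$.
\item Let $0<\varrho<\infty$ and $0<\bar x<(x_{\min}/(\ell\chi)-1)/\varrho$. Then $\cX^\cT\wedge\bar x\to\cX^\varrho\wedge\bar x$ in law. With probability tending to one, the market is interior until $\cX^\cT$ reaches $\bar x$ or the time reaches $\cT\bar t$. The laws of $\cX^\varrho\wedge\bar x$ and $\cX^0\wedge\bar x$ on $[0,1]$ are different. For the free protocol the convergence holds for every $\bar x>0$.
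\item Let $\varrho=\infty$. Then $\cX^\cT_{\bar t}\,\mathbf 1\{\text{no order reaches the touch up to the time }\cT\bar t\}\to0$ in probability.
\end{enumerate}
\end{theorem}

In particular, suppose that with probability tending to one no order reaches the touch up to the time $\cT$. Passing to subsequences along which $q\cT$ converges, we see that $\cX^\cT$ has the frozen limit $\cX^0$ on $[0,1]$ if and only if $q\cT\to0$.

We prove the convergence in Section~\ref{sec:finite}, compare the laws in Section~\ref{sec:differ} and treat $\varrho=\infty$ in Section~\ref{sec:infinite}.

\subsection{The limit of the size of the updates}\label{sec:finite}
Let $\varrho<\infty$, fix $\bar t>0$ and $x'>\bar x>0$, and consider the free protocol. We apply Section~\ref{sec:flow} with $\bar Q=\eta x'$, $T=\cT\bar t$ and $Q_0=\varrho x'+1$, which satisfy \eqref{eq:window}. The symbols $O_P$ and $o_P$ denote orders in probability, uniformly in $n\le n^*$. By \eqref{eq:eta}, (R3) and Proposition~\ref{prop:stability},
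\begin{equation}\label{eq:orders}
 \cE+\cN(n^*)=O_P(\eta\eps),\qquad\gamma V(n^*)+V(n_0\wedge n^*)+\bigl\langle\max_{n\le n^*}\cM^2\bigr\rangle=o_P(\eta\eps).
\end{equation}
In particular $Q$ and $V$ both equal $Y+O_P(\eta\eps)$. By Lemma~\ref{lem:bursts}(ii) and \eqref{eq:layer}, for $m\le n\le n^*$,
\begin{equation}\label{eq:Theta}
 \Theta(n)-\Theta(m)\lesssim\delta(n^*)\bigl(V(n)-V(m)\bigr)+o_P(\eta\eps).
\end{equation}
With $n(t)=\lfloor\cT t/\gamma\rfloor\wedge n^*$, let
\[
 \cY_t=\frac{Y(n(t))}\eta,\qquad\cZ^1_t=\frac{\av\cM(n(t))}{\eta\eps},\qquad\cZ^2_t=\frac{\av{\sigma\cM}(n(t))}{\eta\eps}.
\]

\begin{lemma}[Noise in the limit]\label{lem:noise}
The family $(\cY,\cZ^1,\cZ^2,\gamma n^*/\cT)$ is tight. Every limit has the form
\[
 \bigl(X,\ B_1(X)/\sqrt{\cC_2},\ B_2(X)/\sqrt{\cC_2},\ t^*\bigr),
\]
where $B_1,B_2$ are independent Brownian motions and $X$ is nondecreasing, $\alpha$-H\"older and constant after $t^*$. Moreover, $t^*=\bar t$ or $X_{t^*}\ge x'$.
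\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bursts}(i) and \eqref{eq:orders}, $|\cY_t-\cY_{t'}|\le O_P(1)(|t-t'|+1/\cT)^\alpha$. So $\cY$ is tight with $\alpha$-H\"older limits. The last claim follows from Proposition~\ref{prop:stability}(iii).

The martingales $\cZ^1$ and $\cZ^2$ are orthogonal, since the two sides have the same weights and probabilities. Both have the predictable variation
\[
 \frac{\gamma}{(\eta\eps)^2}\sum_i\omega_i^2\sum(1-p_k)\Delta A_k=\frac{\gamma\nu}{(\eta\eps)^2}\bigl(Y+O_P(\eta\eps)\bigr)\bigl(1+o_P(1)\bigr)=\frac{\cY}{\cC_2}+o_P(1).
\]
Here we used \eqref{eq:V}, Lemma~\ref{lem:weights}(iii), $\max p_k\to0$ and \eqref{eq:eta}. This variation is bounded by a constant because $A_k\lesssim\eta$. Its increments are $\lesssim\gamma(p_0+\delta)/\eta=o_P(1)$. Given the past, each increment of $\cZ^j$ is a sum of independent centered terms bounded by $\gamma\max_i\omega_i/(\eta\eps)\lesssim\eps$. If $y$ is its conditional variance, its conditional fourth moment is thus at most $C\eps^2y+3y^2$. The sum of these moments is bounded and tends to zero in probability.

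Consequently the largest jump of $\cZ^j$ tends to zero, and Burkholder's inequality bounds the fourth moments of $\cZ^j$. A family of square-integrable martingales starting at zero is tight if its predictable variations are tight with continuous limits \cite[Theorem~VI.4.13]{JS03}. By uniform integrability, the two limits are continuous orthogonal martingales with quadratic variation $X/\cC_2$, in the filtration that they generate together with $X$. Knight's theorem \cite[Chapter~V, \S1]{RY99} represents them, on an extension of the space, through independent Brownian motions.
\end{proof}

We fix a convergent subsequence and realize the markets on one probability space on which this convergence is almost sure. Let $D_s$ and $u_s$ be defined from $X$ by \eqref{eq:us}. The next lemma identifies the quadratic terms.

\begin{lemma}[Slow desks]\label{lem:slow}
Let $f_+$ and $f_-$ be smooth with $f_\pm(0)=f_\pm'(0)=0$, and let $\bar f=(f_++f_-)/2$. Uniformly in $t$, in probability,
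\[
 \frac{\av{f_\sigma(u)}(n(t))}{\eta\eps}\to\frac1\varrho\int\bar f\bigl(u_s(t\wedge t^*)\bigr)\mu(ds).
\]
For $\varrho=0$ the limit is zero.
\end{lemma}

Only desks with horizons of order $\cT$ thus contribute, although their share of the volume is of order $\eps$.

\begin{proof}
Let $\zeta_i=\max_{n\le n^*}|\Xi-\cM_i+e_i|$. Proposition~\ref{prop:stability}(iii) gives $\max_i\zeta_i=o_P(1)$ and $\av{\max_ne^2}\le o_P(1)\Theta(n^*)$. With \eqref{eq:orders}, this yields $\av{\zeta^2}=o_P(\eta\eps)$. By \eqref{eq:u}, Gronwall's inequality, Lemma~\ref{lem:bursts}(i) and $D_k\le Y$,
\[
 \max_n|u_i|\lesssim\max_nD_k+\zeta_i\le O_P(\eta)\bigl((\tau_k/\cT)\wedge1\bigr)^\alpha+\zeta_i .
\]
Lemma~\ref{lem:weights}(i) now gives $\av{\max_nu^2}=O_P(\eta^2\eps)+o_P(\eta\eps)$, which settles the case $\varrho=0$. It also shows that the desks with $\tau_k<s_0\cT$ contribute at most $O_P(\eta)s_0^\alpha+o_P(1)$ to the left side.

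Fix $s_0>0$. Summation by parts and the uniform convergence of $\cY$ give
\begin{equation}\label{eq:Dlimit}
 D_k(n(t))/\eta-D_{\tau_k/\cT}(t\wedge t^*)\to0,
\end{equation}
uniformly in $t$ and in $\tau_k\ge s_0\cT$. Also $Q(n(t))\to\varrho X_t$ uniformly. The functions $u_s$ with $s\ge s_0$ are equicontinuous. The sums of $\psi(u_s)$ against $\Delta Q$ therefore converge uniformly to $\varrho\int\psi(u_s)\,dX$. Comparing \eqref{eq:u} with \eqref{eq:us} by Gronwall's inequality, we obtain $u_i(n(t))-u_{\tau_k/\cT}(t\wedge t^*)\to0$, uniformly over these desks. The map $s\mapsto u_s$ is bounded and continuous in the uniform norm. By Lemma~\ref{lem:weights}(ii), these desks thus contribute the integral over $[s_0,\infty)$. We let $s_0\to0$ and use \eqref{eq:small}.
\end{proof}

We now average \eqref{eq:u} over the desks, subtract $\av{\Phi_\sigma(u)}=0$ and insert \eqref{eq:Xi}. With $G_\sigma(u)=\psi(u)-\Phi_\sigma(u)-\chi\sigma(\Phi_\sigma(u)-u)$, this gives
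\begin{equation}\label{eq:master}
 \av D=\gamma p_0n-\eps Q+\av\cM+\av{u-\Phi_\sigma(u)}+\sum\av{G_\sigma(u)}\Delta Q-\chi\sum\av{\sigma u}\Delta Q+\tilde e,
\end{equation}
where $|\Delta\tilde e|\lesssim\Delta\Theta+\eps\cN\Delta Q$. Note that $G_\sigma(u)=O(u^2)$ and $(G_++G_-)/2=G$. So far we only know that $\tilde e$ is of order $\eta\eps$, like the other terms. The following lemma improves this.

\begin{lemma}[Bursts in the limit]\label{lem:noburst}
We have $\delta(n^*)=o_P(\eta\eps)$ and $\Theta(n^*)=o_P(\eta\eps)$.
\end{lemma}

Neither the speed $\bar c$ of the mid price nor the lean $\Pi$ with the trend thus appears in the limit equation.

\begin{proof}
Over $n_1$ steps, $Q$ and $V$ change by $O_P(\eta\eps)=o_P(1)$. By \eqref{eq:orders}, \eqref{eq:Theta} and Lemmas~\ref{lem:noise} and~\ref{lem:slow}, every term on the right of \eqref{eq:master} then changes by $o_P(\eta\eps)$. Hence
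\begin{equation}\label{eq:equi}
 \av{D(n)}-\av{D(n-n_1)}=o_P(\eta\eps).
\end{equation}
Let $y(m)=Y(m)-Y(m-n_1)$, and choose $n\le n^*$ with $y(n)=\delta(n^*)$. Summation by parts gives, for every cluster,
\[
 D_k(n)-D_k(n-n_1)=y(n)-\sum_{l\ge1}\frac\gamma{\tau_k}\Bigl(1-\frac\gamma{\tau_k}\Bigr)^{l-1}y(n-l)\ge0 .
\]
Fix $\tau\ge\tau_1$. For $\tau\le\tau_k\le\cT$, the recursion for $D_k$ and Lemma~\ref{lem:bursts}(i) show that this difference is at least
\[
 y(n)-\max_{m\le n}D_k(m)/\tau_k\ge\delta(n^*)-C\tau^{\alpha-1}\cN(n^*).
\]
These clusters have total weight at least $\tau^{-\alpha}/C$ for large $\cT$. So \eqref{eq:equi} gives
\[
 \delta(n^*)\lesssim\tau^\alpha o_P(\eta\eps)+\tau^{\alpha-1}\cN(n^*).
\]
We let $\cT\to\infty$ and then $\tau\to\infty$. The claim for $\Theta$ follows from \eqref{eq:Theta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: existence and convergence]
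Let $\mathcal O_t=(\eta\eps)^{-1}\sum_{m<n(t)}\av{\sigma u}\Delta Q$. We apply Lemma~\ref{lem:slow} to $f_\sigma(u)=\sigma(\psi(u)-u)$, for which $\bar f=0$. With \eqref{eq:sides} and Lemma~\ref{lem:noburst}, this gives $\av{\sigma u}/(\eta\eps)=-\mathcal O-\cZ^2+o_P(1)$. Summing against $\Delta Q$ and using Gronwall's inequality, we obtain
\[
 \mathcal O_t\to-\frac\varrho{\sqrt{\cC_2}}\int_0^{X_t}e^{-\varrho(X_t-z)}B_2(z)\,dz .
\]
Hence $\cZ^1-\chi\mathcal O\to W(X)$, with $W$ as in \eqref{eq:W}. We divide \eqref{eq:master} by $\eta\eps=p_0\cT$ and apply Lemmas~\ref{lem:slow} and~\ref{lem:noburst}. Uniformly on $[0,t^*]$, in probability,
\[
 \av{D(n(t))}/(\eta\eps)\to\Lambda_t:=t-X_t+W(X_t)+\cR_t .
\]

We compute the integral in time of the left side in a second way. Since $\gamma\sum_{m<n}D_k(m)\le\tau_kY(n)$, Lemma~\ref{lem:weights}(i) bounds the contribution of the clusters with $\tau_k<s_0\cT$ by $O_P(1)s_0^{1-\alpha}$. For the other clusters we use \eqref{eq:Dlimit} and Lemma~\ref{lem:weights}(ii). Letting $s_0\to0$ gives
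\[
 \int_0^t\Lambda_r\,dr=\int\!\!\int_0^tD_s(r)\,dr\,\mu(ds)=J^{1-\alpha}X(t),\qquad t\le t^* .
\]
Applying $J^\alpha$ and differentiating, we find $X=J^\alpha\Lambda$. Thus $X$ solves \eqref{eq:limit} on $[0,t^*]$.

This solution runs until the time $\bar t$ or the level $x'$, and both are arbitrary. Any two limits can be coupled so that they share $(B_1,B_2)$ and are conditionally independent given this pair. By Proposition~\ref{prop:unique} they then agree on their common interval. As in the argument of Yamada and Watanabe, the maximal solution $\cX^\varrho$ is therefore a measurable function of $(B_1,B_2)$, it has the stated behavior at its lifetime, and $X\wedge\bar x=\cX^\varrho\wedge\bar x$ on $[0,\bar t]$. This identifies every subsequential limit. Up to $n^*$, the processes $\cX^\cT$ and $\cY$ differ only by one step and by the factor $\|\phi\|\to1$. Hence $\cX^\cT\wedge\bar x\to\cX^\varrho\wedge\bar x$ in law for the free protocol.

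Under the condition on $\bar x$ in (ii), and for every $\bar x$ if $\varrho=0$, we can choose $x'$ such that $\ell\chi(1+\varrho x')<x_{\min}$. By \eqref{eq:regular} and \eqref{eq:touch}, the market is then interior before $n^*$, and the two protocols agree there. Lastly, if $\varrho=0$, then $\sup_{x\ge0}(W(x)-x)$ is almost surely finite, so \eqref{eq:limit} bounds $\cX^0$ on bounded intervals. Letting $\bar x\to\infty$ gives (i).
\end{proof}

\subsection{The role of the book}\label{sec:differ}
We next show that the feedback changes the law of the limit. The reason is that its leading term has a fixed sign at low levels, whereas the noise has mean zero.

\begin{proof}[Proof of Theorem~\ref{thm:main}: the laws differ]
Suppose that $\varrho>0$ and that $\cX^\varrho\wedge\bar x$ and $\cX^0\wedge\bar x$ have the same law on $[0,1]$. For small $x>0$, let $t(x)$ be the time at which the path reaches $x$, and let $\mathcal A_x=\{t(x)\le1\}$. If $\cX^0_1<x$, then \eqref{eq:limit} gives
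\[
 x>\frac1{\Gamma(2+\alpha)}-\frac{x+\max_{z\le x}|B_1(z)|/\sqrt{\cC_2}}{\Gamma(1+\alpha)} .
\]
Hence $\mathbb P(\mathcal A_x^c)\lesssim e^{-1/(Cx)}$.

By Proposition~\ref{prop:reg}(ii), the variable $(\Lambda_{t(x)}-t(x)+x)\mathbf 1_{\mathcal A_x}$ is the same functional of the path for both processes. It equals $\cC_2^{-1/2}B_1(x)\mathbf 1_{\mathcal A_x}$ for $\cX^0$ and $(W(x)+\cR_{t(x)})\mathbf 1_{\mathcal A_x}$ for $\cX^\varrho$. Both $B_1(x)$ and $W(x)$ are centered Gaussian variables. Equating the expectations and applying the Cauchy--Schwarz inequality on $\mathcal A_x^c$, we get $\mathbb E[\cR_{t(x)};\mathcal A_x]=O(x^3)$.

Let $\Upsilon(x)=\int u_s(t(x))^2\mu(ds)$ and $m(x)=\mathbb E[\Upsilon(x);\mathcal A_x]$. Gronwall's inequality in \eqref{eq:us} and $D_s\le x$ give $\Upsilon(x)\lesssim\max_{t\le t(x)}\Lambda_t$. Evaluating this bound under the law of $\cX^0$ shows that $m$ is bounded. Since $|u_s|\le\varrho x$ up to $t(x)$, the expansions of $\Phi$ and $G$ give
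\[
 -\cR_{t(x)}\ge C^{-1}\Upsilon(x)-C\int_0^x\Upsilon(z)\,dz
\]
for small $x$, with a deterministic $C$. As $\mathcal A_x\subset\mathcal A_z$ for $z\le x$, we obtain $m(x)\lesssim x^3+\int_0^xm(z)\,dz$, and thus $m(x)\lesssim x^3$.

On the other hand, on $\mathcal A_x$ we have $D_s(t(x))\ge x/e$ for all $s\ge1$. By \eqref{eq:us}, $u_s(t(x))\ge\varrho x/e-Cx^2$ for these $s$. Hence $m(x)\ge x^2/C$ for small $x$, which is a contradiction.
\end{proof}

\subsection{High activity}\label{sec:infinite}
When $\eta\to\infty$, a macroscopic order flow would carry the price past the orders of the slowest desks.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By Assumption~\ref{ass:targets}, every bid desk has a target at most $\ell(\chi-\ln\inf\kappa)$. Fix $\bar Q=Q_0$ so large that $\ell\chi Q_0$ exceeds this number, and let $T$ satisfy \eqref{eq:window}. Up to $n^*$ we have $A_K\le(T+\gamma)(p_0+Y/\tau_K)\to0$. A bid desk of cluster $K$ thus has $r_i\lesssim V_i=o_P(1)$. By Proposition~\ref{prop:stability}, $n^*>n_0$ with probability tending to one, so that $R(n^*)=o_P(1)$. If $Q(n^*)\ge Q_0$, this desk therefore has $S-r_i\ge1+Q_0-o_P(1)$. Outside an event of vanishing probability, $Q(n^*)\ge Q_0$ thus implies that an order has reached the touch by step $n^*$.

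Passing to a subsequence, we may assume that $p_0\cT$ either tends to zero or is bounded below. In the first case we take $T=\cT(\bar t+1)$. Outside an event of vanishing probability, the absence of a touch up to the time $\cT\bar t$ then implies $\gamma n^*>\cT\bar t$. In that event $\cX^\cT_{\bar t}\lesssim Y(n^*)/\eta\lesssim1/\eta$, as required.

In the second case we take $\iota=1/\ln\cT$ and $T=\iota/p_0=o(\cT)$. It suffices to show that $\mathbb P(\gamma n^*\ge T)\to0$. The numbers $\eps$, $\gamma$, $p_0$ and $1/T$ are bounded by negative powers of $\cT$. So $\cE$ and $\av{\max_n|\cM|}$ are $o_P(\iota)$. Proposition~\ref{prop:stability}(i), and Gronwall's inequality in \eqref{eq:u}, give
\begin{equation}\label{eq:high}
 \cN(m)+\av{|u(m)|}\lesssim\gamma p_0m+o_P(\iota),\qquad m\le n^* .
\end{equation}
We work on $\{\gamma n^*\ge T\}$. Fix an integer $j\ge1$ and let $n=\lfloor4^{-j}T/\gamma\rfloor$. By Lemma~\ref{lem:weights}(i),
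\[
 \gamma\sum_{m\le n^*}\av{D(m)}\lesssim\sum_k\varpi_k(\tau_k\wedge T)\lesssim T^{1-\alpha}.
\]
Some $n'\in[2n,3n]$ therefore has $\av{D(n')}\lesssim4^jT^{-\alpha}=o(\iota)$. By \eqref{eq:balance} and the mean value theorem, $\av{a\,(u(n')-u(n))}=0$ for some weights $a_i\asymp1$. We insert \eqref{eq:u}, isolate the term $\gamma p_0n$ of $\Xi$, and use $D_k(n)\ge0$. With \eqref{eq:Xi}, this gives
\[
 \gamma p_0(n'-n)\lesssim\av{D(n')}+\bigl\langle\max_{m\le n^*}|\cM|\bigr\rangle+\sum_{n\le m<n'}\bigl(\eps+\vartheta+\av{|u|}\bigr)\Delta V .
\]
By \eqref{eq:high} and Lemma~\ref{lem:bursts}(ii), the right side is $\lesssim\gamma p_0n\,(V(3n)-V(n))+o_P(\iota)$. Since $\gamma p_0n\sim4^{-j}\iota$, we obtain $V(3n)-V(n)\ge1/C-o_P(1)$, where $C$ does not depend on $j$. The intervals $[n,3n]$ for different $j$ are disjoint, and $V(n^*)$ is bounded by a constant. Summing over a sufficiently large fixed number of values of $j$ shows that $\mathbb P(\gamma n^*\ge T)\to0$.
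\end{proof}

\subsection{The mid price}
The statement on volatility in \cite{Ram26} concerns the accumulated innovations of the moves of the mid price,
\[
 \mathcal P^\cT_t=\Bigl(\frac{\gamma}{\cT\bar I\nu\bar\kappa}\Bigr)^{1/2}\sum_{n\le\cT t/\gamma}\bigl(\theta_{n+1}-\mathbb E[\theta_{n+1}\mid\mathcal F_n]\bigr).
\]
We extend that statement to the protocol and also describe the mid price itself.

\begin{corollary}[The mid price]\label{cor:mid}
In case (i) or (ii) of Theorem~\ref{thm:main}, let $\hat t$ be the first time at which $\cX^\cT\ge\bar x$, where $\bar x>0$ is arbitrary in case (i).
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Jointly with $\cX^\cT\wedge\bar x$, the process $\mathcal P^\cT_{\cdot\wedge\hat t}$ converges in law to $-B_1(\cX^\varrho\wedge\bar x)$.
\item With probability tending to one, the mid price is nonincreasing up to the time $\cT(\bar t\wedge\hat t)$. If $\ln(1/\eta)=o(\cT)$, then for every $t'>0$, in probability,
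\[
 \sup_{t'\le t\le\bar t\wedge\hat t}\ \Bigl|\frac1\eta\Bigl(\frac{M_0-M_{\lfloor\cT t/\gamma\rfloor+1}}{h\ell\chi}-1\Bigr)-\cX^\cT_t\Bigr|\to0 .
\]
\end{enumerate}
\end{corollary}

The innovations thus have the integrated variance $\cX^\varrho$. The mid price itself has no quadratic variation in the limit, and for $\alpha>1/2$ the rough derivative of $\cX^\varrho$ is its speed.

\begin{proof}
We use the stopping time $n^*$ of Section~\ref{sec:finite}, with $\bar t$ enlarged. Before $n^*$, every action raises $Z^+$ or lowers $Z^-$. Hence $\theta_{n+1}+I_n$ is $\mathcal F_n$-measurable, and $-\mathcal P^\cT$ is the martingale part of $Y$ divided by $\|\phi\|(\gamma\nu\eta)^{1/2}\sim\eta\eps/\sqrt{\cC_2}$. By the proof of Lemma~\ref{lem:conservation}, $\Delta Y=\sum_i\omega_if_i\Delta V_i$, where $f_i$ is $\mathcal F_n$-measurable and $|f_i-1|\lesssim\eps+|u_i|+\vartheta$. The difference between this martingale part and $\av\cM$ thus has predictable variation
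\[
 \lesssim\gamma\nu\Bigl\langle\sum(\eps^2+u^2+\vartheta^2)\Delta A\Bigr\rangle=o_P(\gamma\nu\eta).
\]
Here we used $A_k\lesssim\eta$, $\av{\max_nu^2}=o_P(1)$, $\vartheta=o_P(1)$ after step $n_0$, and $\av{A(n_0\wedge n^*)}=o_P(\eta)$. By Lenglart's inequality, $\mathcal P^\cT+\sqrt{\cC_2}\,\cZ^1\to0$ before $n^*$. As $\cX^\varrho$ is strictly increasing, the stopping at $\hat t$ passes to the limit, and (i) follows.

For (ii), Lemma~\ref{lem:conservation} gives $\Delta S\ge0$. By Lemma~\ref{lem:bursts}(ii) and \eqref{eq:orders},
\[
 \frac{M_0-M_{n+1}}{h\ell\chi}-1=Q(n)-R(n)=Y(n)+O_P(\eta\eps)+O(e^{-\gamma n/C}).
\]
The last term is $o(\eta)$ in the stated range.
\end{proof}

\section{Conclusion}

We have derived the scaling limit of the market of \cite{Ram26} from its own rules, for small steps and for all tail exponents in $(0,1)$. The square-root limit is correct when $q\cT\to0$. When $q\cT$ has a positive finite limit, the lag of the slow desks and the noise between the two sides enter the limit equation. They change its law but, for $\alpha>1/2$, not the roughness $\alpha-1/2$. Our results do not describe the market after an order has reached the touch, nor markets whose steps violate (R3). Both cases remain open.

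\end{document}
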